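# Decentralized Dual Averaging with Private Prox-Functions: Optimal Rates without a Common Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies decentralized convex optimization when the agents share no prox-function. Agent $i$ has a weight $\gamma_i\in[0,1]$ and a private prox-function $d_i$. We assume that $d_i-f$ is convex whenever $\gamma_i>0$, and that $f-\frac1n\sum_i\gamma_id_i$ is convex, where $f$ is the global objective. When each agent uses its own loss, it suffices that agent $i$ hold a fraction $\gamma_i$ of the curvature of $f$. No Lipschitz constant and no upper bound on local curvature are needed. Let $\gamma\in(0,1)$ be the mean of the $\gamma_i$. We propose two randomized algorithms in which one agent at a time performs the prox-mapping and occasionally hands this role over. The first has expected error $O((1-\gamma)^t)$. This is the classical bound for mirror descent with the averaged prox-function, which no agent knows. On every fixed graph, its round complexity is optimal among dimension-free guarantees, up to absolute constants and an additive term of the order of the diameter. The second handles time-varying networks with a known uniform mixing time $\tau$ and losses bounded below. It needs $O(\frac\tau\gamma\log\frac1\varepsilon)$ rounds, which is optimal in the worst case for $\gamma\le\frac12$. Neither established way of using private geometries has this guarantee. If local and global Hessians agree within a factor $\Gamma$, preconditioning at a single server can need order $\Gamma^2$ iterations where order $\Gamma$ suffices. Damped averaging of unregularized local solutions can stall even for $\Gamma$ arbitrarily close to one.

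**Index Terms**—Decentralized optimization, dual averaging, relative smoothness, statistical preconditioning, communication complexity.

## I. INTRODUCTION

In decentralized optimization, agents minimize the average of private losses by exchanging messages with their neighbors. Dual averaging [1] suits this task because it separates the linear aggregation of gradients from the nonlinear map that produces a feasible point. Duchi, Agarwal and Wainwright [2] developed its decentralized form. Liu, Shi, Li and Du [3] obtained an $O(1/t)$ rate for smooth constrained problems by tracking the dual variable more accurately.

These methods require every agent to use the same prox-function. So do recent distributed methods for objectives that are smooth only relative to the prox-function [4], [5], such as [6], [7]. The requirement is significant, because the rate depends on how well the prox-function matches the objective. A good match usually depends on the data, and the data are private.

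Every agent does have one data-dependent prox-function, namely its own loss. The literature uses it in two ways.

The first is to average the solutions of all local subproblems, as in DANE [8]; see also GIANT [9]. For nonquadratic losses, the strong guarantees for such schemes assume that the Hessians differ by a small *additive* amount in a common Euclidean norm [10]–[12]. The lower bound for that setting is in [13]. Those guarantees depend on a Euclidean strong convexity constant and are not affine invariant.

The second is to let one server use its loss as the prox-function [8], [14], [15]. This is affine invariant, but it needs both a lower and an upper bound on the server's Hessian relative to the global one. It also discards the geometry known to everyone else.

This leaves a basic question. *Can a network converge as fast as if its private prox-functions had been pooled, without ever communicating them?* Under the assumptions of Section II it can, and in the worst case it cannot do better. The contributions are as follows.

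- **Pooling at no cost.** We introduce handover dual averaging (HDA). Its expected error obeys exactly the bound of [5] for the averaged prox-function (Theorem 1). Each iteration uses one gradient per agent and one prox-mapping in the whole network. For agents that use their own losses, and all hold a positive share of the curvature, a backtracking variant needs no constants at all (Corollary 1).
- **Time-varying networks.** A tracking variant replaces exact sums by a fixed number of gossip and flooding rounds per iteration. This number does not grow with the accuracy (Theorem 2).
- **Optimality.** A lower bound holds for every graph sequence and every choice of the $\gamma_i$, in sufficiently high dimension (Theorem 3). It allows randomization, unlimited messages and exact local minimization. It determines the dimension-free round complexity of every fixed graph (Corollary 2).
- **Separation from existing schemes.** Single-server methods lose a quadratic factor (Proposition 1). Unregularized DANE with any stepsize in $(0,1)$ has no uniform rate (Proposition 2).

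Section V applies the results to $\ell_p$ regression with Gaussian data, where the usual two-sided similarity fails by a polynomial factor.

Several ingredients are known. The one-step inequality comes from [4], [5], [8]. Random selection of one client's iterate appears in [10], restarts at geometric times in [16], and gradient tracking in [3], [17]. The lower bound follows the hidden-chain method of [13], [18], [19]. The impossibility of acceleration under relative smoothness was shown in centralized models in [20], [21]. To our knowledge, the handover rule and its guarantee are new.

**Notation:** $\mathbf 1$ is the all-ones vector, $J=\mathbf 1\mathbf 1^T/n$, and $[b]=\{1,\dots,b\}$. Logarithms are natural unless a base is shown.

## II. PROBLEM STATEMENT AND PRELIMINARIES

### A. Problem Statement

A group of $n\ge2$ agents solves
$$\min_{x\in X}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
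where only agent $i$ has access to $f_i$. We write $g\preceq h$ if $h-g$ is convex on $X$.

**Assumption 1.** The set $X\subseteq\mathbb R^m$ is nonempty, closed and convex. Each $f_i$ is convex on $X$ and differentiable on an open set containing $X$. The sublevel sets of $f$ in $X$ are bounded.

Fix a minimizer $x^*$ and let $f^*=f(x^*)$.

**Assumption 2.** Agent $i$ knows a number $\gamma_i\in[0,1]$. If $\gamma_i>0$, it also has a function $d_i$, differentiable on an open set containing $X$. These satisfy
$$f\preceq d_i\quad\text{whenever }\gamma_i>0,\qquad\qquad \frac1n\sum_{i:\gamma_i>0}\gamma_id_i\preceq f .\tag{2}$$
Moreover, $\gamma=\frac1n\sum_i\gamma_i$ lies in $(0,1)$.

Put $\pi_i=\gamma_i/(n\gamma)$ and $\bar d=\sum_i\pi_id_i$. Then $\gamma\bar d\preceq f\preceq\bar d$. Three cases are of interest.

1. *A common prox-function.* If $\mu d\preceq f\preceq Ld$, take $d_i=Ld$ and $\gamma_i=\mu/L$.
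2. *Private prox-functions.* If $\mu_i\tilde d_i\preceq f_i$ and $f\preceq L_i\tilde d_i$ for convex $\tilde d_i$, take $d_i=L_i\tilde d_i$ and $\gamma_i=\min\{1,\mu_i/L_i\}$.
3. *Own losses.* If
$$\gamma_if\preceq f_i\qquad\text{for all }i,\tag{3}$$
take $d_i=f_i/\gamma_i$. We call $\gamma_i$ the *share* of agent $i$. Some shares may be zero.

Condition (3) involves no norm and places no upper bound on the curvature of $f_i$.

We consider two network models. The first is a fixed connected undirected graph of diameter $\Lambda$, with a breadth-first spanning tree available. The second is time-varying.

**Assumption 3.** In round $k$ the agents mix with a nonnegative doubly stochastic matrix $P_k$ supported on the current links. The sequence $\{P_k\}$ is fixed in advance. There is a known $\tau$ such that every product $Q$ of $\tau$ consecutive matrices satisfies $|nQ_{ij}-1|\le\frac14$ for all $i,j$.

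If $\|P_k-J\|_2\le\beta<1$ for all $k$, then $\tau=\lceil\log(4n)/(1-\beta)\rceil$ works. Since $Q$ is positive, a message forwarded by everyone who receives it reaches all agents within $\tau$ rounds. We call this flooding.

### B. Preliminaries

For a differentiable function $g$, define
$$\ell_g(u;x)=g(x)+\langle\nabla g(x),u-x\rangle,\qquad D_g(u,x)=g(u)-\ell_g(u;x).$$
The divergence $D_g$ is linear in $g$, and $g\preceq h$ implies $D_g\le D_h$ on $X\times X$. In particular, (2) gives
$$\frac1n\sum_i\gamma_iD_{d_i}(u,x)=\gamma D_{\bar d}(u,x)\le D_f(u,x).\tag{4}$$

Suppose $M$ is a convex function $d$ plus an affine function, and $x^+$ minimizes $M$ over $X$. First-order optimality yields
$$D_d(u,x^+)\le M(u)-M(x^+)\qquad(u\in X).\tag{5}$$

All agents start from a common $x_0\in X$, and $R>0$ denotes a bound on $D_f(x^*,x_0)$. The algorithms do not use $R$. Prox-mappings are computed exactly, and messages carry real numbers.

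## III. DEVELOPMENT OF ALGORITHMS

### A. Handover Dual Averaging

At any time one agent, the leader, runs dual averaging with its own prox-function. It keeps the role for about $1/\gamma$ iterations. A successor then restarts from the current point.

The two parts of (2) serve different purposes. The first makes every step a descent step. The second says that a *freshly drawn* prox-function fits $f$ well on average. A leader's geometry may be badly suited to the error that remains after its own steps, but the next leader is drawn independently of that error.

**Algorithm 1** Handover dual averaging (HDA)

1. Draw a leader $i$ with probability $\pi_i$. It sets $z=\nabla d_i(x_0)$.
2. For $t=0,1,\dots$:
   - (a) If $t\ge1$, hold an election. For each $j$, with probability $\gamma_j/n$, agent $j$ becomes the leader $i$ and resets $z=\nabla d_j(x_t)$. With the remaining probability $1-\gamma$, nothing changes.
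   - (b) Compute $\nabla f(x_t)$ and deliver it to the leader.
   - (c) The leader sets $z\leftarrow z-\nabla f(x_t)$ and broadcasts
$$x_{t+1}\in\arg\min_{u\in X}\{d_i(u)-\langle z,u\rangle\}.$$

To hold an election, each agent draws a uniform key in $[0,1]$ and a coin with success probability $\gamma_i$. The owner of the smallest key takes over if its coin succeeded. For the first leader, the keys are exponential with rates $\gamma_i$ and there is no coin.

On a fixed graph, the gradients and the smallest key travel up the tree, the results travel down, and the leader floods $x_{t+1}$. An iteration therefore takes at most $3\Lambda$ rounds. Each message holds one vector and a constant number of scalars.

Shares depend on $f$ and may be unknown. For own losses, the following *backtracking variant* avoids them. Start with $a=1$ and a uniformly drawn leader. In iteration $t$, the leader $i$ computes
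$$y_t\in\arg\min_{u\in X}\{a\langle\nabla f(x_t),u\rangle+D_{f_i}(u,x_t)\}.$$
It halves $a$ and repeats until a minimizer exists and satisfies
$$aD_f(y_t,x_t)\le D_{f_i}(y_t,x_t).\tag{6}$$
With probability $1/(1+a)$, it stays leader and sets $x_{t+1}=y_t$. Otherwise $x_{t+1}=x_t$, and a new leader is drawn uniformly. The value of $a$ is carried forward. Each trial costs one network evaluation of $f$ and $\nabla f$.

### B. Handover with Gradient Tracking

Under Assumption 3 the agents only obtain approximate averages. Making these accurate to the target precision would cost an extra logarithmic factor. We track the average instead. Tracking errors involve old iterates, so each agent also keeps a dual average of those iterates in its own geometry.

**Algorithm 2** HDA with tracking

1. Set $s_{i,-1}=g_{i,-1}=0$, $g_{i,0}=\nabla f_i(x_0)$ and $h_{i,0}=\nabla d_i(x_0)$. Agents with $\gamma_i=0$ omit $h_i$.
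2. For $t=0,1,\dots$:
   - (a) If $t\ge1$, each agent sets
$$g_{i,t}=\tfrac12\big(g_{i,t-1}+\nabla f_i(x_t)\big),\qquad h_{i,t}=\tfrac12\big(h_{i,t-1}+\nabla d_i(x_t)\big).$$
   - (b) Gossip for $\tau$ rounds. With $Q_t$ the product of their mixing matrices, this computes
$$s_{i,t}=\sum_j[Q_t]_{ij}\,(s_{j,t-1}+g_{j,t}-g_{j,t-1}).\tag{7}$$
   - (c) During the same rounds, hold an election by flooding keys. If $t=0$, agent $j$ becomes leader with probability $\pi_j$. If $t\ge1$, it does so with probability $\gamma_j/(8n)$, and the incumbent stays with the remaining probability.
   - (d) In the next $\tau$ rounds, the leader $i$ floods
$$x_{t+1}\in\arg\min_{u\in X}\{d_i(u)-\langle h_{i,t}-\tfrac12s_{i,t},u\rangle\}.$$

### C. Comparison with Existing Algorithms

The methods of [3] apply a common prox-mapping to local estimates of one dual variable. With different prox-functions, agreement on the dual variable no longer implies agreement on the decision. HDA therefore passes on a primal point, and each leader converts it into its own dual variable.

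Single-server preconditioning [8], [14] never changes the leader. Consider quadratic losses on $\mathbb R^n$ with Hessians $\frac12(I+ne_ie_i^T)$. Their average is $I$, and every share is $\frac12$. The condition number of $f$ relative to any one loss is $n+1$, whereas the bound for HDA halves in each iteration.

DANE [8], without its Euclidean regularizer and with stepsize $\eta$, is
$$y_{i,t}=\arg\min_u\{\eta\langle\nabla f(x_t),u\rangle+D_{f_i}(u,x_t)\},\qquad x_{t+1}=\frac1n\sum_iy_{i,t}.\tag{8}$$
It uses every geometry at once. However, $D_f(x^*,x)$ need not be convex in $x$, so the averaging step can undo the progress of the local steps.

Results under additive similarity [10]–[13] are not comparable with ours. They can be faster when the Euclidean constants are moderate, but they give no bound in terms of the shares alone.

## IV. CONVERGENCE ANALYSIS

### A. Supporting Lemmas

**Lemma 1.** Let Assumption 1 hold and $f\preceq d$. Suppose $x$ minimizes $d-\langle z,\cdot\rangle$ over $X$, and define
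$$V(x,z)=d(x^*)-d(x)-\langle z,x^*-x\rangle\ge0 .$$
Let $z^+=z-\nabla f(x)$. Then $d-\langle z^+,\cdot\rangle$ has a minimizer over $X$. Every such minimizer $x^+$ satisfies $f(x^+)\le f(x)$ and
$$V(x^+,z^+)+f(x^+)-f^*\le V(x,z)-D_f(x^*,x).\tag{9}$$

*Proof.* The function
$$M(u)=\ell_f(u;x)+d(u)-d(x)-\langle z,u-x\rangle$$
differs from $d(u)-\langle z^+,u\rangle$ by a constant. Optimality of $x$ gives $\langle\nabla d(x)-z,u-x\rangle\ge0$ on $X$. Hence
$$M(u)\ge\ell_f(u;x)+D_d(u,x)\ge f(u).$$
So $M$ has bounded sublevel sets, a minimizer exists, and $f(x^+)\le M(x^+)\le M(x)=f(x)$. Finally,
$$V(x^+,z^+)=M(x^*)-M(x^+),\qquad M(x^*)=f^*-D_f(x^*,x)+V(x,z).$$
Together with $M(x^+)\ge f(x^+)$, these give (9). ∎

For Algorithm 2, let $\omega_{t,0}=2^{-t}$ and $\omega_{t,k}=2^{-(t-k+1)}$ for $1\le k\le t$. These weights sum to one. They are the weights of the iterates $x_0,\dots,x_t$ in $g_{i,t}$ and $h_{i,t}$.

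**Lemma 2.** Under Assumption 3,
$$s_{i,t}=\sum_{k=0}^t\sum_jw_{ij}(t,k)\nabla f_j(x_k),$$
where
$$\frac{\omega_{t,k}}{2n}\le w_{ij}(t,k)\le\frac{3\omega_{t,k}}{2n},\qquad\Big|n\sum_{k=0}^tw_{ij}(t,k)-1\Big|\le4^{-(t+1)}.$$

*Proof.* See Appendix A. ∎

### B. Convergence Analysis for HDA

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is well defined and $f(x_t)$ is nonincreasing. For all $t\ge1$,
$$\mathbb E[f(x_t)]-f^*\le\frac{\gamma D_{\bar d}(x^*,x_0)}{(1-\gamma)^{-t}-1}\le\frac{R}{(1-\gamma)^{-t}-1}.\tag{10}$$

*Proof.* The hypothesis of Lemma 1 holds after a reset, since $x_t$ minimizes $d_j-\langle\nabla d_j(x_t),\cdot\rangle$ over $X$. It holds after a step by construction. This proves the first two claims.

Write $e_t=f(x_t)-f^*$. For $t\ge1$, let $V_t$ be the value of $V$ for the incumbent before election $t$. Let $\tilde V_t$ be its value for the leader after that election. A reset by agent $j$ gives $\tilde V_t=D_{d_j}(x^*,x_t)$. Conditioning on the history before the election and using (4),
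$$\mathbb E[\tilde V_t\mid\text{history}]=(1-\gamma)V_t+\frac1n\sum_j\gamma_jD_{d_j}(x^*,x_t)\le(1-\gamma)V_t+D_f(x^*,x_t).$$
The last term is exactly what the next step removes in (9). Therefore
$$\mathbb E[V_{t+1}+e_{t+1}]\le(1-\gamma)\,\mathbb E[V_t].\tag{11}$$

Set $V_0=D_{\bar d}(x^*,x_0)$. By (9) and (4), $\mathbb E[V_1+e_1]\le V_0-D_f(x^*,x_0)\le(1-\gamma)V_0$. Thus (11) also holds for $t=0$.

Multiplying (11) by $(1-\gamma)^{-(t+1)}$ and summing gives
$$\sum_{k=1}^t(1-\gamma)^{-k}\,\mathbb E[e_k]\le V_0 .$$
Since $e_k\ge e_t$ for $k\le t$, and the weights sum to $((1-\gamma)^{-t}-1)/\gamma$, the first inequality in (10) follows. The second is (4). ∎

The middle expression in (10) is the bound of [5, Thm. 3.1] for mirror descent with the prox-function $\bar d$. A single step of that method would require solving another distributed problem.

**Corollary 1.** Let Assumption 1 hold, and suppose $\underline\gamma f\preceq f_i$ for all $i$ and some unknown $\underline\gamma\in(0,1]$. The backtracking variant makes at most $\lceil\log_2(1/\underline\gamma)\rceil$ failed trials in total, and
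$$\mathbb E[f(y_t)]-f^*\le\frac{2R}{\underline\gamma}\Big(1+\frac{\underline\gamma}2\Big)^{-t}.$$

*Proof.* If $a\le\underline\gamma$, the subproblem's objective dominates $af$ up to a constant. It then has a minimizer, and (6) holds. This bounds the number of failures and gives $a\ge\underline\gamma/2$ throughout.

Let $V_t=D_{f_i}(x^*,x_t)$ for the current leader $i$, so that $\mathbb E[V_0]\le R$. By (5) and (6),
$$D_{f_i}(x^*,y_t)+a\,(f(y_t)-f^*)\le V_t-aD_f(x^*,x_t).$$
A uniformly drawn leader has expected divergence $D_f(x^*,x_t)$. Hence
$$\mathbb E[V_{t+1}\mid\text{history}]\le\frac{V_t-aD_f(x^*,x_t)}{1+a}+\frac{aD_f(x^*,x_t)}{1+a}\le\frac{V_t}{1+\underline\gamma/2}.$$
The claim follows from $f(y_t)-f^*\le V_t/a$. ∎

**Remark 1.** Randomness can be traded for messages of $n$ vectors. Let every agent $j$ with $\gamma_j>0$ keep a point $x^j$, initially $x_0$. In each iteration, replace it by a minimizer over $X$ of
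$$\sum_kc_{jk}\big[\ell_f(u;x^k)+D_{d_j}(u,x^k)\big],\qquad c_{jk}=(1-\gamma)1_{\{j=k\}}+\gamma_k/n .$$
Put $V=\sum_j\pi_jD_{d_j}(x^*,x^j)$ and $U=\sum_j\pi_jD_f(x^*,x^j)$. The displayed function dominates $f$, so (5) and (4) give
$$V^++\sum_j\pi_j\big(f(x^{j,+})-f^*\big)\le(1-\gamma)(V-U)+(1-\gamma)U=(1-\gamma)V .$$

**Remark 2.** If the $d_i$ are positive definite quadratics, handover can be accelerated. Let a leader drawn from $\pi$ run $K=\lceil\sqrt{8/\gamma}\rceil$ accelerated projected gradient steps from $x$ in its own norm. Its error is at most $4D_{d_i}(x^*,x)/K^2$ [22]. Quadratic divergences are symmetric, so
$$\gamma D_{\bar d}(x^*,x)\le D_f(x,x^*)\le f(x)-f^* .$$
Each tenure therefore halves the expected error. Theorem 3 rules out this speedup for general prox-functions.

### C. Convergence Analysis for HDA with Tracking

Suppose that each $f_i$ is bounded below on $X$, and let $\Delta=f^*-\frac1n\sum_i\inf_Xf_i$.

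**Theorem 2.** Let Assumptions 1–3 hold with $\Delta<\infty$, and put $q=1-\gamma/8$. Algorithm 2 is well defined. Let $\tilde x_t$ be the average of $x_1,\dots,x_t$ with weights proportional to $q^{-1},\dots,q^{-t}$. After $2\tau t$ rounds,
$$\mathbb E[f(\tilde x_t)]-f^*\le\frac{R+\Delta}{q^{-t}-1},\qquad\mathbb E[f(x_t)]-f^*\le\frac{6(R+\Delta)}{\gamma}\,q^t .$$

*Proof.* Adding constants does not affect the algorithm, so assume $\inf_Xf_j=0$ for all $j$. Then $f^*=\Delta$. Put $\delta_t=4^{-(t+1)}$, $e_t=f(x_t)-f^*$, and
$$B_{i,t}(u)=\sum_k\omega_{t,k}D_{d_i}(u,x_k),\qquad U_t(u)=\sum_k\omega_{t,k}D_f(u,x_k).$$
Note that $U_t\le B_{i,t}$ whenever $\gamma_i>0$.

Let $i$ be the leader in iteration $t$. Up to a constant, it minimizes
$$M(u)=B_{i,t}(u)+\frac12\sum_{k,j}w_{ij}(t,k)\big[f_j(u)-D_{f_j}(u,x_k)\big].$$
Both $f_j$ and $D_{f_j}$ are nonnegative, so Lemma 2 gives
$$M(u)\ge B_{i,t}(u)-\tfrac34U_t(u)+\tfrac12(1-\delta_t)f(u)\ge\tfrac12(1-\delta_t)f(u),$$
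$$M(x^*)\le B_{i,t}(x^*)-\tfrac14U_t(x^*)+\tfrac12(1+\delta_t)\Delta .$$
The first bound shows that a minimizer exists. From now on, $B$ and $U$ are evaluated at $x^*$. By (5),
$$D_{d_i}(x^*,x_{t+1})\le B_{i,t}-\tfrac14U_t-\tfrac38e_{t+1}+\delta_t\Delta .$$
Since $B_{i,t+1}=\frac12B_{i,t}+\frac12D_{d_i}(x^*,x_{t+1})$, we obtain
$$B_{i,t+1}+\tfrac3{16}e_{t+1}\le B_{i,t}-\tfrac18U_t+\tfrac12\delta_t\Delta .\tag{12}$$

For $t\ge1$, let $i'$ be the incumbent before election $t$. By (4),
$$\mathbb E[B_{i,t}\mid\text{history}]=qB_{i',t}+\frac1{8n}\sum_j\gamma_jB_{j,t}\le qB_{i',t}+\tfrac18U_t .$$
Set $W_t=\mathbb E[B_{i',t}]$ for $t\ge1$, and $W_0=D_{\bar d}(x^*,x_0)\le R/\gamma$. Then (12) yields
$$W_{t+1}+\tfrac3{16}\mathbb E[e_{t+1}]\le qW_t+\tfrac12\delta_t\Delta .$$
For $t=0$, this uses $\mathbb E[B_{i,0}]=W_0$ and $U_0\ge\gamma W_0$.

As $q\ge7/8$, we have $\sum_{k\ge1}(4q)^{-k}\le2/5$. Multiplying by $q^{-(t+1)}$ and summing gives
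$$\frac3{16}\sum_{k=1}^tq^{-k}\,\mathbb E[e_k]\le\frac R\gamma+\frac\Delta5 .$$
Keeping only the last term proves the second bound. Convexity and $\sum_{k=1}^tq^{-k}=8(q^{-t}-1)/\gamma$ prove the first. ∎

**Remark 3.** Random networks, as in [3], are covered at a logarithmic cost. Suppose the $P_k$ are independent, doubly stochastic, independent of the elections, and satisfy $\|\mathbb E[P_k^TP_k]-J\|_2\le\beta^2<1$. Then $\mathbb E\|Q-J\|_F^2\le n\beta^{2\tau}$. By Markov's inequality, a window violates Assumption 3 with probability at most $16n^3\beta^{2\tau}$. Choose $\tau=\lceil\log(32n^3t/\rho)/(1-\beta^2)\rceil$. With probability at least $1-\rho$, all $2t$ windows used by the algorithm are valid, and Theorem 2 holds conditionally on the network.

### D. Lower Bounds

A *protocol* has $T$ communication rounds on graphs $\mathcal G_1,\dots,\mathcal G_T$, with a local phase before each round and after the last. Messages are unrestricted and randomness is shared. In a local phase, agent $i$ may make $M$ adaptive oracle calls. It submits a closed convex function $\psi$ whose domain meets $X$. It receives the least-norm minimizer $u$ of $f_i+\psi$ over $X$, together with $f_i(u)$ and $\nabla f_i(u)$. This includes gradient, proximal and dual oracles. Finally, one designated agent outputs $\hat x\in X$.

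Choose two agents and label them 1 and 2. A *crossing* is a time-respecting path from one to the other. Let $N$ be the largest number of successive crossings $1\to2\to1\to\cdots$ that fit into the $T$ rounds.

In the next lemma, the coordinates of $x$ are indexed by words in $[b]^K$. For a word $w$, the number $x[w]$ is the sum of the coordinates with prefix $w$. The first $k$ letters of $\sigma$ are written $\sigma_{\le k}$.

**Lemma 3.** For all $\gamma\in(0,1)$, $K\ge1$ and $R>0$, there is $\nu\in(0,1)$ with the following property. For every $b\ge2$, the simplex $X\subset\mathbb R^{b^K}$ carries a smooth convex function $d$, with a minimizer $x_0$. For each $\sigma\in[b]^K$ there are nonnegative convex $C^1$ functions $c_1,\dots,c_K$ such that $F=\gamma d+(1-\gamma)\sum_kc_k$, with minimizer $x^*$, satisfies:

1. $\sum_kc_k\preceq d$, and hence $\gamma d\preceq F\preceq d$.
2. The function $c_k$ depends on $\sigma$ only through $\sigma_{\le k}$. Its value and gradient vanish at every $x\in X$ with $x[\sigma_{\le k-1}]\le\nu$.
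3. $D_F(x^*,x_0)\le R$ and $F(x^*)-\gamma d(x_0)\le R$.
4. If $x\in X$ and $x[\sigma]\le\nu$, then $F(x)-F(x^*)\ge\dfrac{R}{2((1-\gamma)^{-36K}-1)}$.

*Proof.* See Appendix B. ∎

**Theorem 3.** Fix $\gamma_1,\dots,\gamma_n\in[0,1]$ with mean $\gamma\in(0,1)$. Fix also $R>0$, $M$, $T$ and the graphs. There are a simplex $X$ of sufficiently high dimension, a point $x_0$ and a function $d$ with the following property. For every protocol, even one that knows all these data, there are losses satisfying Assumption 1 with
$$\gamma_id\preceq f_i,\qquad f\preceq d,\qquad D_f(x^*,x_0)\le R,\qquad\Delta\le R,$$
such that, with probability at least $3/4$,
$$f(\hat x)-f^*\ge\frac{R}{2\big((1-\gamma)^{-36(N+2)}-1\big)} .$$
These losses satisfy (3), and they also satisfy (2) with $d_i=d$.

*Proof.* Apply Lemma 3 with $K=N+2$ and $b\ge4(2M(T+1)+1)/\nu$. Agent 1 owns the odd indices and agent 2 the even ones. Define
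$$f_i=\gamma_id+n(1-\gamma)\sum_{k\le K\text{ owned by }i}c_k .$$
Then $f=F$, and the stated properties follow from parts 1 and 3 of the lemma.

Assign each agent a level $\kappa$, initially zero. At the start of a local phase, an agent that owns index $\kappa+1$ raises its level by one. In a communication round, each agent takes the maximum of its own level and those of the agents it hears from. Levels are deterministic. Each new level beyond the first requires another crossing, so $\kappa\le N+1=K-1$ always. During a local phase, no agent owns index $\kappa+1$.

Draw $\sigma$ uniformly. Consider an auxiliary run in which the oracle of an agent at level $\kappa$ omits all $c_k$ with $k>\kappa$. By induction, everything this agent has seen or computed is a function of the random seed and $\sigma_{\le\kappa}$. For each point $u$ returned by its oracle, it follows that $\mathbb E\,u[\sigma_{\le\kappa+1}]\le1/b$. The same holds for $\hat x$. Markov's inequality and a union bound show that, with probability at least $3/4$,
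$$u[\sigma_{\le\kappa+1}]\le\nu$$
for all oracle answers of agents 1 and 2, and for the output.

Suppose this event occurs. Every omitted term has index at least $\kappa+2$, so its value and gradient vanish at $u$ by part 2. Omitted terms are nonnegative. Hence the true set of minimizers contains $u$ and lies inside the auxiliary set, and $u$ is also the true least-norm minimizer. The oracles of the other agents do not depend on $\sigma$. The true and auxiliary runs therefore coincide.

In particular $\hat x[\sigma]\le\nu$, and part 4 gives the bound. By averaging, some fixed $\sigma$ achieves probability at least $3/4$ over the seed. ∎

**Corollary 2.** Fix a connected graph of diameter $\Lambda$ and weights $\gamma_i$ as in Theorem 3. Let $T(\varepsilon)$ be the least number of rounds that guarantees expected error at most $\varepsilon$, in every dimension, under Assumptions 1 and 2 with $D_f(x^*,x_0)\le R$. Here $M\ge2$ may be any number independent of the dimension. Then
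$$\Lambda\Big(\frac{k_\varepsilon}{96}-2\Big)\le T(\varepsilon)\le3\Lambda\lceil k_\varepsilon\rceil,\qquad k_\varepsilon=\frac{\log(1+R/\varepsilon)}{\log\frac1{1-\gamma}} .$$
The same bounds hold with (3) in place of Assumption 2.

*Proof.* Theorem 1 gives the upper bound. For the lower bound, choose two agents at distance $\Lambda$, so that $N\le T/\Lambda$. By Theorem 3, expected error at most $\varepsilon$ requires
$$(1-\gamma)^{-36(N+2)}\ge1+\frac{3R}{8\varepsilon}\ge\Big(1+\frac R\varepsilon\Big)^{3/8}.$$
Thus $N+2\ge k_\varepsilon/96$. ∎

For time-varying networks, use the complete graph and $P_k=J$ in every $\tau$-th round, with no links otherwise. Assumption 3 holds and $N\le T/\tau$. The same calculation gives $T\ge\tau(k_\varepsilon/96-2)$. For $\gamma\le\frac12$, this matches Theorem 2 up to absolute constants and an additive $O(\tau)$ term.

We finally return to the two schemes of Section III-C. A *server method* selects one agent, possibly at random, before seeing any data. That agent knows its own loss completely. It makes $T$ sequential queries to $(f,\nabla f)$ at points of $X$ and outputs $\hat x\in X$. Arbitrary momentum and local computation are allowed.

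**Proposition 1.** Let $\Gamma\ge2$, $n\ge2\Gamma$, $R>0$ and $T\ge1$. For every server method there is an instance, of sufficiently high dimension, with $f/\Gamma\preceq f_i\preceq\Gamma f$ for all $i$ and $D_f(x^*,x_0)\le R$, such that with probability at least $3/4$,
$$f(\hat x)-f^*\ge\frac{R}{2n\big((1-\Gamma^{-2})^{-36(T+1)}-1\big)} .$$

*Proof.* Apply Lemma 3 with parameters $\Gamma^{-2}$, $K=T+1$ and $R/n$, and with $b\ge4(T+1)/\nu$. Take $n$ copies $F^l,d^l$ on separate blocks of variables, with independent uniform words $\sigma^l$. Define
$$f_i=\frac{d^i}\Gamma+\sum_{l\ne i}\frac{nF^l-d^l/\Gamma}{n-1}.$$
Then $f=\sum_lF^l$. Part 1 gives $F^l/\Gamma\preceq d^l/\Gamma\preceq\Gamma F^l$. Each summand with $l\ne i$ therefore lies between $F^l/2$ and $2F^l$. This proves the similarity claim.

Condition on the seed, on the selected server $i$, and on all words except $\sigma=\sigma^i$. The loss $f_i$ does not depend on $\sigma$. In an auxiliary run, answer query $t$ with the terms $c_k$, $k>t$, omitted from block $i$. Query $t$ then depends only on $\sigma_{\le t-1}$, so its mass on the prefix $\sigma_{\le t}$ has mean at most $1/b$. Treat the output as query $T+1$.

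With probability at least $3/4$, all these masses are at most $\nu$. The two runs then coincide by part 2, and part 4 applies to block $i$. The other blocks contribute nonnegative errors. Averaging over the words completes the proof. ∎

For $n=\lceil2\Gamma\rceil$ and small $\varepsilon$, server methods thus need $\Omega(\Gamma^2\log\frac{R}{\Gamma\varepsilon})$ iterations. HDA needs $O(\Gamma\log\frac R\varepsilon)$ on the same class.

**Proposition 2.** For all $\delta,\eta\in(0,1)$ and $T\ge1$, there are a point $x_0$ and $C^\infty$ strongly convex functions $f_1,f_2$ on $\mathbb R^{2T+1}$, with $(1-\delta)f\preceq f_i\preceq(1+\delta)f$, for which iteration (8) satisfies
$$f(x_T)-f^*\ge\frac{1-\eta}2\,D_f(x^*,x_0)>0 .$$

*Proof.* See Appendix C. ∎

On these instances, Theorem 1 applies with $\gamma=1-\delta$ and bounds the expected error of HDA by $D_f(x^*,x_0)/(\delta^{-T}-1)$.

## V. APPLICATION TO REGRESSION

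A lower bound on an empirical Hessian can require far fewer samples than an upper bound [23]. This is why the one-sided condition (3) matters.

Fix $p\ge2$. Each agent holds $r$ samples $(a,y)\in\mathbb R^m\times\mathbb R$. All samples are drawn independently from one centered Gaussian law with an arbitrary positive definite covariance. The loss $f_i(x)$ is the mean of $|\langle a,x\rangle-y|^p$ over the samples of agent $i$.

**Proposition 3.** There are an absolute constant $C$ and a constant $c_p\in(0,1)$, depending only on $p$, with the following property. If $r\ge C(m+\log n)$ and $nr\ge(m+1)^{p/2}$, then with probability at least $0.9$,
$$c_pf\preceq f_i\qquad\text{for all }i .$$

*Proof.* See Appendix D. ∎

On this event, HDA solves the pooled problem over any closed convex set in $O_p(\log(2+R/\varepsilon))$ iterations. The constant is independent of the dimension, the number of agents and the covariance. By Corollary 1, the agents need not know $c_p$.

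In contrast, the best constant in $f_i\preceq\Gamma f$ on $\mathbb R^m$ is typically at least of order $m^{p/2}/r$, as noted at the end of Appendix D. For $p=4$ and $r$ proportional to $m$, it grows linearly with the dimension.

## VI. CONCLUSION

Under Assumption 2, agents with private prox-functions can match the classical guarantee of mirror descent with their average. It suffices to let one agent act at a time and to replace it at a suitable random rate. The resulting dimension-free round complexity is optimal on every fixed graph, up to the constants in Corollary 2.

The guarantees assume exact prox-mappings, and the lower bounds use very high dimension. Two questions remain open here. One is whether a deterministic method with one vector per message attains the same rate. The other is whether linear gossip alone, without flooding, suffices.

## APPENDIX A: PROOF OF LEMMA 2

Let $E(t,l)=Q_t\cdots Q_l-J$. Double stochasticity gives $E(t,l)=(Q_t-J)\cdots(Q_l-J)$. By induction, $|E_{ij}(t,l)|\le4^{-(t-l+1)}/n$.

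Set $\omega_{k-1,k}=0$. Unrolling (7) gives the claimed representation with
$$w_{ij}(t,k)=\frac{\omega_{t,k}}n+\sum_{l=k}^tE_{ij}(t,l)\,(\omega_{l,k}-\omega_{l-1,k}).$$
For $k\le l\le t$ we have $|\omega_{l,k}-\omega_{l-1,k}|=\omega_{l,k}=2^{t-l}\omega_{t,k}$. The sum is therefore bounded in absolute value by
$$\frac{\omega_{t,k}}n\sum_{j\ge0}4^{-(j+1)}2^j=\frac{\omega_{t,k}}{2n}.$$
Finally, $\sum_{k\le l}(\omega_{l,k}-\omega_{l-1,k})$ equals one for $l=0$ and zero for $l\ge1$. Hence $\sum_kw_{ij}(t,k)=1/n+E_{ij}(t,0)$. ∎

## APPENDIX B: PROOF OF LEMMA 3

*Two auxiliary functions.* Let $\varphi(r)=0$ for $r\le1$, and $\varphi(r)=r-2+e^{1-r}$ for $r\ge1$. This function is convex and $C^1$. It satisfies $\varphi(r)\ge\max\{0,r-2\}$ and $0\le\varphi'\le1$, and $\varphi''(r)\le e^{1-r}$ for $r\ne1$.

For $y\in\mathbb R^b_+$, put $Y=\sum_jy_j$ and
$$G(y)=e^{-Y}\Big(3+\sum_j(e^{y_j}-1)\Big)-3 .$$
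Since $0\le\sum_j(e^{y_j}-1)\le e^Y-1$,
$$-3\min\{1,Y\}\le G(y)\le0 .\tag{13}$$
For a direction $h$ with $H=\sum_jh_j$, differentiation gives
$$h^T\nabla^2G(y)h=e^{-Y}\Big[\sum_j(e^{y_j}-1)(H-h_j)^2+\sum_jh_j^2+H^2\Big].$$
Because $h_l^2+H^2\ge\frac12(H-h_l)^2$, this is at least $\frac12e^{-(Y-y_l)}(H-h_l)^2$ for every $l$. As $3>e$, both $G$ and $6G(y)-\varphi(Y-y_l)$ are convex on $\mathbb R^b_+$.

*The construction.* Define $\lambda\in(0,1)$ by $\lambda^{-1}=1+36\gamma/(1-\gamma)$, and let $S=\sum_{k=1}^K\lambda^k$. Put $r_k(x)=x[\sigma_{\le k-1}]-x[\sigma_{\le k}]$, and
$$d(x)=6\nu\sum_{k=1}^K\lambda^k\sum_{w\in[b]^{k-1}}G\Big(\frac{x[w1]}\nu,\dots,\frac{x[wb]}\nu\Big),\qquad c_k(x)=\lambda^k\nu\,\varphi\Big(\frac{r_k(x)}\nu\Big).$$
The term of $d$ with $w=\sigma_{\le k-1}$ dominates $c_k$ in the order $\preceq$. This proves part 1. Part 2 follows from $r_k(x)\le x[\sigma_{\le k-1}]$.

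*Part 3.* By (13), $-18S\le d\le0$ on $X$. All $c_k$ vanish at the vertex indexed by $\sigma$, so $F(x^*)\le0$.

Optimality of $x_0$ gives $\ell_d(x^*;x_0)\ge d(x_0)\ge-18S$. Since $r_k\ge0$ on $X$, the bounds on $\varphi$ and $\varphi'$ give $\ell_{c_k}(x^*;x_0)\ge-2\nu\lambda^k$. Consequently,
$$D_F(x^*,x_0)\le18\gamma S+2\nu S,\qquad F(x^*)-\gamma d(x_0)\le18\gamma S .$$
The choice of $\lambda$ gives $18\gamma S=\frac12(1-\gamma)(1-\lambda^K)$. For small $\nu$, both quantities are thus at most
$$R_K=\tfrac23(1-\gamma)(1-\lambda^K).$$

*Part 4.* At depth $k-1$, the words other than $\sigma_{\le k-1}$ carry total mass $\sum_{l<k}r_l$. Applying (13) once more,
$$d(x)\ge-18\sum_k\lambda^k\Big(\nu+\sum_{l<k}r_l\Big)\ge-18\nu S-\frac{18\lambda}{1-\lambda}\sum_l\lambda^lr_l .$$
Also $c_k\ge\lambda^k(r_k-2\nu)$, and $18\gamma\lambda/(1-\lambda)=(1-\gamma)/2$. Since $\sum_lr_l=1-x[\sigma]$,
$$F(x)\ge\frac{1-\gamma}2\sum_l\lambda^lr_l-18\nu S\ge\frac{1-\gamma}2\lambda^K(1-x[\sigma])-18\nu S .$$
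If $x[\sigma]\le\nu$ and $\nu$ is small, then
$$F(x)-F(x^*)\ge\frac{(1-\gamma)\lambda^K}3=\frac{R_K}{2(\lambda^{-K}-1)}.$$
Bernoulli's inequality gives $\lambda^{-1}\le(1-\gamma)^{-36}$. The restrictions on $\nu$ depend only on $\gamma$ and $K$, not on $b$. Multiplying all functions by $R/R_K$ completes the proof. ∎

## APPENDIX C: PROOF OF PROPOSITION 2

We construct convex functions $u_+,u_-$ and set
$$f_1=(1+\delta)u_++(1-\delta)u_-,\qquad f_2=(1-\delta)u_++(1+\delta)u_- .$$
Then $f=u_++u_-$, and the similarity claim holds.

*Interpolation.* Call a finite list of points, values and gradients *strict* if every value lies strictly above the affine functions prescribed at all other points. Such a list has a $C^\infty$ strongly convex interpolant. To see this, add $\frac\varsigma2\|\cdot-P\|^2$ to the affine function prescribed at each point $P$, and take the maximum. For small $\varsigma>0$, only the piece belonging to $P$ is active near $P$. Convolution with a radial mollifier of small support preserves the prescribed gradients. It shifts all prescribed values by the same constant, which we subtract.

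A strict list can be extended as follows. Fix a point $z$, and add points $z+\rho w_j$ with values $\rho\theta_j$ and gradients $p_j$. Comparing coefficients of $\rho$ shows that the list stays strict for all large $\rho$, provided that
$$\langle p,w_j\rangle<\theta_j<\langle p_j,w_j\rangle,\qquad\theta_l>\theta_j+\langle p_j,w_l-w_j\rangle\quad(l\ne j)\tag{14}$$
for every old gradient $p$.

*The data.* Take an orthonormal basis $e,a_0,b_0,\dots,a_{T-1},b_{T-1}$. Put $a_T=0$ and $v_t=\sum_{k<t}b_k$. For $\kappa,s\in\{+1,-1\}$, prescribe
$$\nabla u_\kappa(x_t)=e+a_t+\kappa v_t,\qquad\nabla u_\kappa(y_t^s)=(1-\eta)(e+a_t)+\kappa v_{t+1}+s\delta b_t,\qquad\nabla u_\kappa(x^*)=0 .$$
Start with $x_T=0$ and value zero. For $t=T-1,\dots,0$, perform two extensions, each with a scale $\rho$ large enough for both functions.

1. Add $y_t^s=x_{t+1}+s\rho b_t$ with $\theta_s=s\kappa+\delta/2$. Every old gradient has $b_t$-coordinate $\kappa$, and the new ones have $\kappa+s\delta$. So (14) holds.
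2. Add $x_t=x_{t+1}+\rho a_t$ with $\theta=1-\eta/2$. Old gradients have $a_t$-coordinate $0$ or $1-\eta$, and the new one has $1$. So (14) holds.

Finally add $x^*=-\rho e$ with $\theta=-\frac34(1-\eta)$. All old gradients have $e$-coordinate at least $1-\eta$, so (14) holds again.

*The trajectory.* We have $\nabla f(x_t)=2(e+a_t)$. Substitution gives
$$\nabla f_1(y_t^{-1})-\nabla f_1(x_t)=\nabla f_2(y_t^{+1})-\nabla f_2(x_t)=-\eta\nabla f(x_t).$$
By strong convexity, $y_t^{-1}$ and $y_t^{+1}$ are the unique local solutions in (8). Their mean is $x_{t+1}$, so DANE follows the prescribed points.

The point $x^*$ minimizes $f$. As the last scale $\rho$ grows,
$$f(x_T)-f^*=\tfrac32(1-\eta)\rho,\qquad D_f(x^*,x_0)=2\rho-\tfrac32(1-\eta)\rho+O(1).$$
For large $\rho$, the divergence lies in $(0,2\rho]$, which proves the claim. ∎

## APPENDIX D: PROOF OF PROPOSITION 3

The Hessian form of a loss at $x$ in direction $h$ is $p(p-1)$ times the sample mean of
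$$|\langle\xi,w\rangle|^{p-2}\langle\xi,v\rangle^2,\qquad\xi=(a,y),\quad w=(x,-1),\quad v=(h,0).\tag{15}$$
After a linear change of coordinates, $\xi$ is standard Gaussian in $\mathbb R^{m+1}$. By homogeneity, it suffices to compare these means for unit vectors $w,v$.

*Local lower bound.* Each slab $\{\xi:|\langle\xi,w\rangle|\le0.1\}$ has probability at most $0.08$. These slabs form a class of VC dimension $O(m)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{m/r})$ [24, Sec. 8.3].

Apply the bounded differences inequality and a union bound over the agents. For a large enough $C$, with probability at least $0.95$, every slab contains at most a quarter of each agent's samples. At least half of the samples then lie outside both the slab of $w$ and that of $v$. Every local mean of (15) is thus at least $\frac12\,10^{-p}$.

*Global upper bound.* Let $\Xi$ be the matrix whose rows are all $nr$ samples. By Hölder's inequality, the pooled mean of (15) is at most $\|\Xi\|_{2\to p}^p/(nr)$. Chevet's inequality [24, Sec. 8.7] gives
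$$\mathbb E\|\Xi\|_{2\to p}\le C'\big(\sqrt{m+1}+\sqrt p\,(nr)^{1/p}\big)\le C'(1+\sqrt p)(nr)^{1/p}.$$
By Markov's inequality, with probability at least $0.95$, all pooled means are at most $C_p=(20C'(1+\sqrt p))^p$. We may take $C'\ge1$. The proposition follows with $c_p=10^{-p}/(2C_p)$. ∎

To verify the comparison in Section V, project one whitened sample of agent $i$ onto the $m$-dimensional space of admissible $v$, and call the result $\xi'$. Take $v=\xi'/\|\xi'\|$, and let the admissible direction $w$ approach $\pm v$. In the limit, the local mean of (15) is at least $\|\xi'\|^p/r$. On the event above, $f_i\preceq\Gamma f$ therefore forces $\Gamma\ge\|\xi'\|^p/(rC_p)$. Here $\|\xi'\|^2$ is chi-squared with $m$ degrees of freedom.
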